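\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\err}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Simpler Proof of the\\ Smooth $0$-Divergence Coding Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The one-shot channel coding bounds of Wang, Colbeck and Renner for
  the average error probability are reproved, with the same constants
  and on arbitrary measurable alphabets. For achievability, the test
  that defines the smooth $0$-divergence is used as a decoding metric.
  The decoder is then deterministic, and its whole analysis is the
  expectation of one pointwise inequality. For the converse, the
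  required test is written down directly. The general capacity
  formulas follow. The pointwise inequality also has a
  finite-dimensional operator version with the same constants.
\end{abstract}

\section{Introduction}

We study how many messages one use of a noisy channel can carry. Let
$\cX$ and $\cY$ be measurable spaces, and let the channel be a
stochastic kernel $P_{Y|X}$ between them. By an \emph{$(m,\err)$-code}
we mean a map $f:\{1,\ldots,m\}\to\cX$ and a measurable map
$g:\cY\to\{1,\ldots,m\}$ with $\Pr(g(Y)\neq M)\le\err$, where $M$ is
uniform and $Y$ is the output for the input $f(M)$. Logarithms are to
base~$2$.

Wang, Colbeck and Renner~\cite{wcr} bounded the largest such $m$ from
both sides by the smooth $0$-divergence between the joint law of input
and output and the product of its marginals. Their bounds assume
nothing about the channel, and they yield a capacity formula
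equivalent to that of Verd\'u and Han~\cite{vh}.

The divergence is an optimum over tests $\Phi(x,y)$ with values in
$[0,1]$. When $\Phi$ is an indicator, Shannon's
argument~\cite{shannon48,shannon57} turns it into a code. The
intermediate values are what calls for more work. In~\cite{wcr} they
are read as probabilities, so the decoder is random and has to be made
deterministic afterwards. One can instead round the test to an
indicator and use threshold decoding~\cite{ppv}. A third way is to
analyze a decoder built from likelihoods~\cite{ppv,lf,yag,la,cheng}
and then compare the resulting bound with the test.

The point of this paper is that all of this work can be omitted. We
decode to the codeword on which $\Phi$ is largest. For every codebook
and every output, the indicator of an error is then bounded by an
affine function of the values of $\Phi$, and the mean of this function
is exactly the bound to be proved. Apart from the random codebook, the
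proof uses one comparison of two numbers and linearity of expectation.

The ingredients are old. Random coding is due to
Shannon~\cite{shannon48}, and decoding by an arbitrary metric is
standard; see~\cite{ef}. In learning theory, our pointwise inequality
is an instance of the familiar bound on the error of a highest-score
classifier by a one-against-all surrogate loss~\cite{ass}. In form it
resembles the operator inequality of Hayashi and Nagaoka~\cite{hn},
which Wang and Renner~\cite{wr} applied to a decoder built from a
test. The contribution here is the choice of the test as the metric,
and the proof that this choice permits. The bounds themselves are not
improved. Our converse is the known argument in condensed form, and we
claim no new idea for it.

Section~\ref{sec:def} recalls the divergence.
Sections~\ref{sec:converse} and~\ref{sec:achiev} prove the two bounds,
and Section~\ref{sec:asymp} deduces the capacity formulas.
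Section~\ref{sec:compare} sets the achievability proof beside the
earlier ones. The Appendix, which the classical results do not need,
carries the argument over to quantum outputs of finite dimension.

\section{The Quantity $D_0^\delta(\cdot\|\cdot)$}\label{sec:def}

A \emph{test} is a measurable function with values in $[0,1]$.

\begin{dfn}[Smooth $0$-Divergence \cite{wcr}]\label{dfn:d}
  For $\delta\ge0$ and probability measures $P,Q$ on a common space,
  \begin{equation*}
    D_0^\delta(P\|Q)=-\log\inf\left\{\int\Phi\dd Q:
      \int\Phi\dd P\ge1-\delta\right\},
  \end{equation*}
  where $\Phi$ ranges over all tests and $-\log0=\infty$.
\end{dfn}

An input law $P_X$ and the channel determine a joint law $P_{XY}$ and
an output law $P_Y$. We abbreviate
\begin{equation}\label{eq:J}
  J^\delta=\sup_{P_X}D_0^\delta(P_{XY}\|P_X\times P_Y)\in[0,\infty].
\end{equation}
Thus $2^{-J^\delta}$ is the infimum of $\int\Phi\dd(P_X\times P_Y)$
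over all pairs $(P_X,\Phi)$ with $\int(1-\Phi)\dd P_{XY}\le\delta$. We
use nothing about $D_0^\delta$ beyond this definition.

\section{The Converse}\label{sec:converse}

\begin{thm}[Converse {\cite[Theorem 1]{wcr}}]\label{thm:converse}
  On any channel, every $(m,\err)$-code has $\log m\le J^\err$.
\end{thm}

\begin{IEEEproof}
  Let $X=f(M)$ and $\pi_i(x)=\Pr(M=i\mid X=x)$.\footnote{Any
    measurable version with values in $[0,1]$ will do. If the points
    of $\cX$ are measurable, one can take
    $\pi_i(x)=\ind\{x=f(i)\}/|f^{-1}(f(i))|$. The codewords need not
    be distinct.}
  Consider the test
  \begin{equation*}
    \Phi(x,y)=\pi_{g(y)}(x).
  \end{equation*}
  Given $X$, the output is independent of $M$. Hence
  $\Phi(X,Y)=\Pr(M=g(Y)\mid X,Y)$ almost surely, and
  $\int\Phi\dd P_{XY}\ge1-\err$. Each $\pi_i$ has mean $1/m$ under
  $P_X$, so $\int\Phi\dd(P_X\times P_Y)=1/m$. Therefore
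  $2^{-J^\err}\le1/m$.
\end{IEEEproof}

\emph{Remark:} This test is what the data processing step
of~\cite{wcr} produces from the event that decoding succeeds. The same
idea underlies the meta-converse of~\cite{ppv}.

\section{Achievability}\label{sec:achiev}

\begin{thm}[Achievability {\cite[Theorem 2]{wcr}}]\label{thm:achiev}
  Consider any channel and let $0\le\err'<\err$. If $J^{\err'}$ is
  finite, some $(m,\err)$-code has
  \begin{equation}\label{eq:achiev}
    \log m\ge J^{\err'}-\log\frac{1}{\err-\err'}.
  \end{equation}
  If $J^{\err'}=\infty$, there is an $(m,\err)$-code for every $m$.
\end{thm}

\begin{IEEEproof}
  Fix $m$, an input law $P_X$ and a test $\Phi$. Draw codewords
  $X_1,\ldots,X_m$ independently from $P_X$, and let $g(y)$ be the
  first index $j$ that maximizes $\Phi(X_j,y)$.\footnote{This rule
    makes finitely many comparisons of measurable functions, so it is
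    jointly measurable in the codebook and $y$.}
  When message $i$ is sent,
  \begin{equation}\label{eq:key}
    \ind\{g(Y)\neq i\}\le1-\Phi(X_i,Y)+\sum_{j\neq i}\Phi(X_j,Y).
  \end{equation}
  Indeed, the right side is never negative, and in case of an error
  one term of the sum is at least $\Phi(X_i,Y)$.

  The pair $(X_i,Y)$ has law $P_{XY}$, and $(X_j,Y)$ has law
  $P_X\times P_Y$ for $j\neq i$. Taking expectations in~\eqref{eq:key}
  and averaging over $i$, we see that some codebook has error
  probability at most
  \begin{equation}\label{eq:bound}
    \int(1-\Phi)\dd P_{XY}+(m-1)\int\Phi\dd(P_X\times P_Y).
  \end{equation}

  By~\eqref{eq:J}, we can choose $P_X$ and $\Phi$ to make this at most
  $\err$ whenever $(m-1)2^{-J^{\err'}}<\err-\err'$. That condition
  holds for $m=\lceil(\err-\err')2^{J^{\err'}}\rceil$ if $J^{\err'}$
  is finite, and for every $m$ otherwise.
\end{IEEEproof}

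\emph{Remark:} Since the last condition is a strict inequality, the
optima over $P_X$ and $\Phi$ need not be attained.

\section{Asymptotic Analysis}\label{sec:asymp}

For completeness we deduce the asymptotic theorems of~\cite{wcr}. Let
an arbitrary kernel from $\cX^n$ to $\cY^n$ be given for each $n$. A
code of size $m$ for the $n$th kernel has \emph{length} $n$ and
\emph{rate} $\frac1n\log m$. Write $J_n^\delta$ for the
quantity~\eqref{eq:J} of that kernel, and put
\begin{equation*}
  \underline{J}(\delta)=\varliminf_{n\to\infty}\frac{J_n^\delta}{n},
  \qquad
  \overline{J}(\delta)=\varlimsup_{n\to\infty}\frac{J_n^\delta}{n}.
\end{equation*}
Both are nondecreasing, because a larger $\delta$ admits more tests.

\begin{dfn}[Capacities]
  The \emph{$\err$-capacity} $C_\err$ is the supremum of those $R$ for
  which codes of rate at least $R$ and error probability at most
  $\err$ exist at all large lengths. Asking only for infinitely many
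  lengths gives the \emph{optimistic $\err$-capacity}
  $\overline{C}_\err$. The \emph{capacity} $C$ is the supremum of
  those $R$ for which there are codes of rate at least $R$, one of
  each length, whose error probabilities tend to $0$. Asking only that
  their lower limit be $0$ gives the \emph{optimistic capacity}
  $\overline{C}$.
\end{dfn}

\begin{thm}[Capacity Formulas {\cite[Theorems 3, 4]{wcr}}]
  For every sequence of kernels and every $\err\in(0,1)$,
  \begin{equation}\label{eq:epscap}
    \begin{aligned}
    \lim_{\err'\uparrow\err}\underline{J}(\err')
      &\le C_\err\le\underline{J}(\err),\\
    \lim_{\err'\uparrow\err}\overline{J}(\err')
      &\le\overline{C}_\err\le\overline{J}(\err).
    \end{aligned}
  \end{equation}
  Moreover,
  \begin{equation}\label{eq:cap}
    C=\lim_{\err\downarrow0}\underline{J}(\err),\qquad
    \overline{C}=\lim_{\err\downarrow0}\overline{J}(\err).
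  \end{equation}
\end{thm}

\begin{IEEEproof}
  Divide the bounds of Theorems~\ref{thm:converse}
  and~\ref{thm:achiev} by $n$. For fixed $\err'<\err$, the term
  $\frac1n\log\frac{1}{\err-\err'}$ tends to $0$, which
  gives~\eqref{eq:epscap}.

  Clearly $C\le\inf_\err C_\err$. Conversely, let
  $R<\inf_\err C_\err$, and let $e_n$ be the infimum of the error
  probabilities of codes of length $n$ and rate at least $R$. Then
  $\varlimsup e_n\le\err$ for every $\err\in(0,1)$. Codes with error
  probability at most $e_n+1/n$ now show that $R\le C$. Hence
  $C=\inf_\err C_\err$. The same reasoning with $\varliminf e_n$ gives
  $\overline{C}=\inf_\err\overline{C}_\err$. Letting $\err\downarrow0$
  in~\eqref{eq:epscap} proves~\eqref{eq:cap}.
\end{IEEEproof}

\section{Comparison with Existing Proofs}\label{sec:compare}

Several short arguments lead to~\eqref{eq:bound} or a close variant.
They share with ours the random codebook and the final choice of $m$.
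We therefore compare what each of them needs in place
of~\eqref{eq:key}.

\emph{Random decoding from the test.} In~\cite{wcr}, each message is
put on a list by its own coin toss, with probability $\Phi(X_j,Y)$.
Two error events are bounded, and the coins are removed by the fact
that randomizing a decoder does not help. The classical case
of~\cite{wr} picks $j$ with probability proportional to $\Phi(X_j,Y)$.
It reaches~\eqref{eq:bound} if the Hayashi--Nagaoka inequality is
replaced by the scalar estimate $b/(a+b)\le1-a+b$, and the decoder
must again be derandomized. Our decoder has no randomness to analyze
or remove.

\emph{Threshold decoding.} For an indicator $\Phi$,
inequality~\eqref{eq:key} is the union bound of Shannon's
proof~\cite{shannon57}. Indicators alone, however, do not give
$J^\delta$. On the noiseless binary channel with $\delta=1/4$, every
admissible indicator has mean at least $1/2$ under $P_X\times P_Y$,
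whatever $P_X$ is. The test $\frac34\ind\{x=y\}$ with uniform input
has mean $3/8$. This route thus needs a second argument, which
replaces $\Phi$ by an indicator without increasing~\eqref{eq:bound};
the Neyman--Pearson lemma or an average over level sets will do. Our
proof treats every test in the steps that the threshold proof spends
on indicators. Threshold decoding does have a numerical advantage: the
dependence testing bound \cite[Theorem~17]{ppv} has $(m-1)/2$ where
\eqref{eq:bound} has $m-1$.

\emph{Pairwise error probabilities.} The random coding union bound
\cite[Theorem~16]{ppv}, the proof of Lomnitz and Feder~\cite{lf} and
the framework of Elkayam and Feder~\cite{ef} also decode by a maximum.
They condition on the transmitted codeword and the output, and
estimate the chance that a competitor wins. To arrive
at~\eqref{eq:bound}, one applies Markov's inequality or a change of
measure, truncates a union bound at $1$, and compares the result with
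$\Phi$. Because~\eqref{eq:key} is affine in $\Phi$, we need no
conditioning and none of these steps.

\emph{Posterior sampling.} Yassaee, Aref and Gohari~\cite{yag} sample
the estimate from the posterior and apply Jensen's inequality. Li and
Anantharam~\cite{la} obtain a similar bound from a lemma on Poisson
processes. Cheng~\cite{cheng} analyzes the quantum form of posterior
sampling by a trace inequality, whose scalar case is
$ab/(a+b)\le\min\{a,b\}$. From that inequality Wilde
\cite[Proposition~2.2]{wilde} derives the statement closest
to~\eqref{eq:key}: for a fixed codebook, the average error probability
of posterior sampling is at most the mean of the right side
of~\eqref{eq:key}. On general alphabets these arguments need
densities, an estimate for a ratio, a comparison with the test, and
the removal of auxiliary randomness. Inequality~\eqref{eq:key} holds
for each message and each output, and its proof does not involve the
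channel.

\appendix

We show that~\eqref{eq:key} has an operator version with the same
constants. The Hayashi--Nagaoka inequality \cite[Lemma~2]{hn}, which
concerns the square-root measurement, has factors $1+c$ and
$2+c+c^{-1}$ on its two terms, for $c>0$. We use instead the
measurement that solves the Lyapunov equations $SE_i+E_iS=2\Phi_i$,
where $S=\sum_j\Phi_j$. A related decoder, defined by an integral of
resolvents, is due to Beigi and Tomamichel~\cite{bt}.

\begin{lem}\label{lem:op}
  Let $\Phi_1,\ldots,\Phi_m$ be operators on a finite-dimensional
  Hilbert space with $0\le\Phi_j\le I$. There are operators $E_i\ge0$
  with $\sum_iE_i=I$ such that, for every $i$,
  \begin{equation}\label{eq:op}
    I-E_i\le I-\Phi_i+\sum_{j\neq i}\Phi_j.
  \end{equation}
\end{lem}

\begin{IEEEproof}
  Put $S=\sum_j\Phi_j$ and $Z_i=2\Phi_i-S$, so that~\eqref{eq:op}
  reads $E_i\ge Z_i$. Every $\Phi_j$ vanishes on the kernel of $S$. We
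  assign that kernel to the first outcome and work on its orthogonal
  complement, where $S>0$. The operators
  \begin{equation*}
    E_i=2\int_0^\infty e^{-tS}\Phi_ie^{-tS}\dd t
  \end{equation*}
  are positive semidefinite, and their sum is
  $2\int_0^\infty Se^{-2tS}\dd t=I$. Since $\Phi_i^2\le\Phi_i$,
  \begin{equation*}
    SZ_i+Z_iS=2\Phi_i^2-2(S-\Phi_i)^2\le2\Phi_i.
  \end{equation*}
  Consequently
  \begin{equation*}
    E_i\ge\int_0^\infty e^{-tS}(SZ_i+Z_iS)e^{-tS}\dd t=Z_i,
  \end{equation*}
  because the integrand is the derivative of $-e^{-tS}Z_ie^{-tS}$.
\end{IEEEproof}

Now let $x\mapsto\rho_x$ be a channel from a finite set to states on a
finite-dimensional space. Fix $P_X$ and operators $0\le\Phi_x\le I$,
and put $\rho=\sum_xP_X(x)\rho_x$. Draw the codebook as in
Section~\ref{sec:achiev}, and decode by the measurement that
Lemma~\ref{lem:op} assigns to $\Phi_{X_1},\ldots,\Phi_{X_m}$. Taking
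the trace of~\eqref{eq:op} against $\rho_{X_i}$ and averaging, we
obtain a code with average error probability at most
\begin{equation*}
  \sum_xP_X(x)\Bigl(\tr[\rho_x(I-\Phi_x)]+(m-1)\tr[\rho\,\Phi_x]\Bigr).
\end{equation*}
This is the quantum form of~\eqref{eq:bound}. Its minimum over the
$\Phi_x$ is Cheng's bound \cite[Theorem~1]{cheng}, obtained here
without the trace inequality used there.

\end{document}
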